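\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\sketch}{\noindent\textbf{\underline{Proof sketch:}} }
\newcommand{\proofof}[1]{\medskip\noindent\textbf{\underline{Proof of #1:}} }
\newcommand{\done}{\hfill$\square$}

\title{\bf Exact Criteria and Sharp Rates for Backward Iteration\\ to the Maximal Controlled Invariant Set}
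\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the convex controlled invariant sets from which the backward fixed-point algorithm converges to the maximal controlled invariant set of a linear discrete-time system. Earlier results, including the theorem of Wafo Wembe and Saoud on convex feasible trajectories, give only sufficient conditions. We allow additive disturbances and assume only that the compact convex constraints can be met with some margin. We first show that the algorithm fails exactly when a supporting hyperplane of the initial set cuts off part of the maximal set and is never crossed. Otherwise the error after $k$ steps is $O(1/k)$, which is optimal, and it decays exponentially for stabilizable systems. We then give criteria that require no iteration. For polytopes without disturbances they take the form of a Hautus test, which makes convergence decidable for stabilizable systems. Finally, we obtain an explicit and sharp rate for convex feasible trajectories and apply it to model predictive control (MPC).
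\end{abstract}

\section{Introduction}
The maximal controlled invariant (CI) set $K$ of a constrained system consists of the states from which the constraints can be respected forever~\cite{BM}. A standard way to approximate it is to start from a known CI set $H$, which we call a seed, and to compute its backward reachable sets $H_k$. Every $H_k$ is invariant, so the computation may be stopped at any time. The sequence may, however, stay far from $K$.

Wafo Wembe and Saoud~\cite{WS} build seeds from trajectories. They show that $H=\ch\{x_0,\dots,x_{N-1}\}$ is invariant if it contains the next state $x_N$. Their main result, \cite[Theorem~4]{WS}, states that $H_k\to K$ if $x_N$ is an \emph{interior} point of $H$. It gives no explicit rate, and it does not cover a terminal state on the boundary of $H$ or a seed with empty interior. A steady state at which a constraint is active is the simplest seed of this kind.

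We replace the interior condition by conditions that are necessary and sufficient, for trajectory hulls and for all other compact convex seeds, and we find the worst-case speed of convergence.

\textbf{Related works.}
For controllable systems with an equilibrium in the interior of the constraints, convergence from that equilibrium goes back to Gutman and Cwikel~\cite{CG,GC}; see also~\cite{SM}. Stabilizable systems, with seeds that are neighborhoods of such an equilibrium, are treated in~\cite{DDB}, and implicit representations in~\cite{ALOT}. The most general result known to us, and the one on which~\cite{WS} relies, is due to Liu and Ozay~\cite{LO}. It allows additive disturbances and gives exponential convergence if
\begin{equation}\label{eq:LO}
H\subseteq\Int H_k\quad\text{for some }k\ge1 .
\end{equation}
They point out that \eqref{eq:LO} is not necessary, and they leave the estimation of the rate for future work. Note that \eqref{eq:LO} fails for every seed that touches the boundary of the state constraints.

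Regulation to boundary equilibria is studied in~\cite{BO}. Spectral tests for null-controllability under conic constraints are given in~\cite{HC,EC}, under right-invertibility or domain conditions that we do not need. Real zeros are also a known obstruction to sign-constrained responses~\cite{Da}. Two of our tools come from earlier work: a convexity argument from~\cite{LO}, and a local--global principle for positive polynomial vectors from~\cite{EMT,Do}.

Our contributions are the following.
\begin{itemize}
\item A necessary and sufficient condition for $H_k\to K$, valid with disturbances and without stabilizability, together with the optimal rate $O(1/k)$. It contains the convergence theorems of~\cite{WS} and~\cite{LO}.
\item Criteria that do not involve the iterates. For stabilizable systems with polytopic data and no disturbance, the criterion is a finite test.
\item An explicit rate for convex feasible trajectories, which is attained and carries over to the feasible region of the MPC scheme of~\cite{WS}.
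\item Examples showing that, without a margin in the constraints, the condition is no longer sufficient, convergence can be arbitrarily slow, and no semialgebraic test exists.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the main results. Section~\ref{sec:mpc} treats MPC, Section~\ref{sec:check} explains how to run the test, and Section~\ref{sec:ex} contains the examples. Auxiliary results and complete proofs follow the conclusion.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $\Int$, $\ri$, $\cl$ and $\ch$ for interior, relative interior, closure and convex hull. The closed Euclidean ball of radius $r$ about the origin is $\Ball_r$. Sums of sets are Minkowski sums, and inequalities between vectors are entrywise. A nonempty compact convex set $S$ has support function $\sigma_S(p)=\max_{x\in S}p^\top x$ and normal cone $\mathcal N_S(x)=\{p\mid p^\top x=\sigma_S(p)\}$ at $x\in S$. For two such sets, $S\subseteq T$ if and only if $\sigma_S\le\sigma_T$, and $S\subseteq\Int T$ if and only if $\sigma_S<\sigma_T$ on the unit sphere. Their Hausdorff distance is $d(S,T)=\max_{\|p\|=1}|\sigma_S(p)-\sigma_T(p)|$, and convergence of sets refers to $d$.

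\subsection{Linear discrete-time control systems}
We study the system
\begin{equation}\label{eq:sys}
x^+=Ax+Bu+w,\qquad (x,u)\in Z,\quad w\in W,
\end{equation}
where $Z\subseteq\R^n\times\R^m$ and $W\subseteq\R^n$ are nonempty, compact and convex. The system is \emph{nominal} if $W=\{0\}$. The setting of~\cite{WS} is the nominal one with $Z=X\times U$. A trajectory is \emph{admissible} if its state--input pairs lie in $Z$. An \emph{equilibrium} of a nominal system is a pair $(x,u)$ with $x=Ax+Bu$.

\subsection{Controlled invariance and backward reachable sets}
\begin{definition}
For $S\subseteq\R^n$, let
\[
\Pre(S)=\{x\mid \exists u:\ (x,u)\in Z,\ Ax+Bu+W\subseteq S\}.
\]
The set $S$ is \emph{controlled invariant} if $S\subseteq\Pre(S)$. The union of all CI sets is the \emph{maximal} CI set $K$. A \emph{seed} is a nonempty compact convex CI set $H$, and its iterates are $H_k=\Pre^k(H)$.
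\end{definition}
It is standard that $K$ is compact, convex and invariant, and that the $H_k$ form an increasing sequence of seeds in $K$~\cite{BM,LO}. A state belongs to $\Pre^k(S)$ if and only if inputs depending only on past disturbances can steer it admissibly into $S$ in $k$ steps. The map $\Pre$ is monotone. Averaging inputs shows that, for weights $a_i\ge0$ with sum one,
\begin{equation}\label{eq:concave}
\textstyle\sum_i a_i\Pre^k(S_i)\subseteq\Pre^k\big(\sum_i a_iS_i\big).
\end{equation}

\subsection{The margin assumption}
\begin{assumption}\label{ass}
There are $r>0$ and a compact convex set $Z_0$ with $Z_0+\Ball_r\subseteq Z$ such that the system with constraint set $Z_0$ has a seed $C$.
\end{assumption}
Whenever $K\ne\emptyset$, this holds after an arbitrarily small enlargement of $Z$. The assumption allows two normalizations, which are in force whenever it is made.

First, fix $w_0\in W$ and take a trajectory in $C$, with pairs in $Z_0$, under the constant disturbance $w_0$. A limit point $(e,u_e)$ of its time averages satisfies $e=Ae+Bu_e+w_0$. After a translation we may therefore assume $0\in C$, $0\in Z_0$ and $0\in W$. For nominal systems, the same argument shows that every seed contains the state of an equilibrium in $Z$, and that Assumption~\ref{ass} just asks for an equilibrium in $\Int Z$.

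Second, let $\mathcal R=\sum_{i<n}A^i\im B$ and
\[
V_b=\{x\mid \textstyle\sup_{t\ge0}\operatorname{dist}(A^tx,\mathcal R)<\infty\},\qquad
V_s=\{x\mid \operatorname{dist}(A^tx,\mathcal R)\to0\}.
\]
These subspaces are $A$-invariant and contain $\im B$. Taking zero disturbances shows that $K\subseteq V_b$. Since $0\in K$, also $W\subseteq V_b$. We may thus restrict the state space to $V_b$, which changes neither $K$ nor any $H_k$, and assume $V_b=\R^n$.

Let $\Pi:\R^n\to\R^n/V_s$ be the quotient map and $A_0$ the map that $A$ induces on the quotient. Then $A_0$ is power bounded with all eigenvalues of modulus one, so it is an isometry for a suitable norm. Thus $\Pi x$ records the undamped uncontrollable modes, and $\Pi=0$ exactly when $(A,B)$ is stabilizable.

\section{Characterizations of Convergence}\label{sec:main}
In this section we first characterize convergence by the directions in which the iterates move. We then remove the iterates from the criterion, and finally return to trajectories.

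\begin{definition}
A unit vector $p$ is a \emph{frozen direction} of a seed $H$ if $\sigma_{H_k}(p)=\sigma_H(p)$ for all $k$.
\end{definition}
In other words, no iterate crosses the supporting hyperplane of $H$ with outer normal $p$. This clearly prevents convergence if $K$ extends beyond the hyperplane. Our main result says that nothing else can prevent it.

\begin{theorem}\label{thm:main}
Consider system \eqref{eq:sys} under Assumption~\ref{ass}. For every seed $H$, the following are equivalent:
\begin{itemize}
\item[(i)] $H_k\to K$;
\item[(ii)] $\sigma_H(p)=\sigma_K(p)$ for every frozen direction $p$ of $H$;
\item[(iii)] $\Pi H=\Pi K$, and $C\subseteq\Int H_j$ for some $j$;
\item[(iv)] $d(H_k,K)=O(1/k)$.
\end{itemize}
If $(A,B)$ is stabilizable, they are also equivalent to $d(H_k,K)=O(\rho^k)$, where $\rho\in(0,1)$ does not depend on $H$.
\end{theorem}
\sketch By compactness, (ii) implies that some iterate covers a fixed fraction of the way from $H$ to an invariant neighborhood of $C$. By \eqref{eq:concave} this gain repeats, which gives (iii). For (iv), a trajectory in $K$ is blended into a trajectory in $H$ over $k$ steps, and the margin absorbs the resulting error of order $1/k$.

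\medskip
The rate in (iv) cannot be improved (Section~\ref{ex:slow}). The next result shows that the earlier theorems already require Assumption~\ref{ass} implicitly.

\begin{proposition}\label{prop:LO}
Suppose that some seed satisfies \eqref{eq:LO}. Then, after an affine reparametrization of the input that leaves $\Pre$ unchanged, Assumption~\ref{ass} holds and $(A,B)$ is stabilizable.
\end{proposition}
A seed satisfying \eqref{eq:LO} has no frozen direction at all, so Theorem~\ref{thm:main} contains \cite[Theorem~1]{LO}. It also contains \cite[Theorem~4]{WS}, whose proof finds such a seed inside the hull of the trajectory.

We now give a criterion in which the iteration is replaced by a one-parameter family of one-step inclusions.

\begin{theorem}\label{thm:static}
Consider system \eqref{eq:sys} under Assumption~\ref{ass}, with $(A,B)$ stabilizable. Let $H$ be a seed such that $Ax+Bu+W\subseteq\Int H$ for at least one $(x,u)\in Z$. Then $H_k\to K$ if and only if, for every $\lambda\in(0,1)$, there is a nonempty compact convex set $Y$ with
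\begin{equation}\label{eq:static}
Y\subseteq\Int\big(\lambda\Pre(Y)+(1-\lambda)H\big).
\end{equation}
\end{theorem}
\sketch For necessity, take a geometrically weighted average of the iterates. For sufficiency, choose $Y$ continuously in $\lambda$ and increase $\lambda$ slowly from $0$ to $1$.

\medskip
For nominal systems with polytopic data, we can dispense with the sets $Y$, with the interior of $H$ and with stabilizability. Let $G$ be a matrix whose columns span the same subspace as $H-H$, and set
\[
D_\lambda=\{(A-\lambda I)x+Bu-(1-\lambda)h\mid (x,u)\in Z,\ h\in H\}.
\]

\begin{theorem}\label{thm:hautus}
Consider a nominal system under Assumption~\ref{ass}, and let $Z$ and the seed $H$ be polytopes. Then $H_k\to K$ if and only if
\begin{itemize}
\item[(H1)] $\operatorname{rank}\,[\,A-\lambda I\ \ B\ \ G\,]=n$ for every complex $\lambda\neq0$;
\item[(H2)] $0\in\Int D_\lambda$ for every real $\lambda\in(0,1)$;
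\item[(H3)] $\Pi H=\Pi K$.
\end{itemize}
\end{theorem}
\sketch If (H2) fails, an affine function $\ell$ with $\ell(x^+)\ge\lambda\ell(x)$ confines the iterates to a half-space. Conversely, we write $0\in D_\lambda$ with weights that are power series in $\lambda$ with nonnegative coefficients. These coefficients define an admissible trajectory that comes from an interior equilibrium and ends in $H$.

\begin{remark}
Only (H3) refers to $K$, and it is void for stabilizable systems. For controllable systems (H1) is void too. The theorem applies to the hull of every admissible trajectory with $x_N\in\ch\{x_0,\dots,x_{N-1}\}$. It therefore covers the case $\epsilon=0$, which \cite[Remark~1]{WS} excludes from the convergence theorem.
\end{remark}

Under a hypothesis weaker than that of~\cite{WS}, the rate can be read from the trajectory. Assumption~\ref{ass} is not needed here.

\begin{theorem}\label{thm:rate}
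Let $x_0,\dots,x_N$ be an admissible trajectory of a nominal system, with $x_N\in H=\ch\{x_0,\dots,x_{N-1}\}$. Suppose that
\begin{equation}\label{eq:eta}
(1-\eta)x_N+\eta K\subseteq H\quad\text{for some }\eta\in(0,1).
\end{equation}
Then $H$ is a seed and, for all $k\ge0$,
\begin{equation}\label{eq:rate}
d(H_k,K)\le(1-\eta)^{\lfloor k/N\rfloor}\,d(H,K).
\end{equation}
For every even $N$ and every $\eta\in(0,1)$, there is a scalar example with $x_N\in\Int H$ and $H\ne K$ in which equality holds at all multiples of $N$.
\end{theorem}
If $Z=X\times U$, it is enough to check \eqref{eq:eta} with $X$ in place of $K$. In particular, the convex feasibility condition $x_N+\Ball_\epsilon\subseteq H$ of~\cite{WS} gives \eqref{eq:eta} with $\eta=\epsilon/\diam X$. The resulting contraction factor involves neither $A$, $B$ nor the dimension.

\section{Application to MPC}\label{sec:mpc}
Consider a nominal system with $Z=X\times U$. The usual MPC problem with horizon $L$ and terminal set $H$ is feasible exactly on $H_L$. The results above therefore tell which terminal sets, including terminal equality constraints at boundary steady states, give feasible regions that tend to $K$.

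The scheme of \cite[Section~IV]{WS} has no terminal set. Its feasible region $\mathcal F_L$ consists of the initial states of admissible trajectories with $x_L\in\Int\ch\{x_0,\dots,x_{L-1}\}$. The scheme is shown in~\cite{WS} to be recursively feasible. We add that a single feasible instance makes it asymptotically nonconservative.

\begin{proposition}\label{prop:mpc}
Suppose that an admissible trajectory satisfies $x_N+\Ball_\epsilon\subseteq H=\ch\{x_0,\dots,x_{N-1}\}$ with $\epsilon>0$. Then $H_k\subseteq\cl\mathcal F_{N+k}\subseteq K$ for all $k\ge0$, and hence
\[
d(\cl\mathcal F_{N+k},K)\le\Big(1-\frac{\epsilon}{\diam X}\Big)^{\lfloor k/N\rfloor}\diam X .
\]
\end{proposition}

\section{Checking Convergence}\label{sec:check}
We keep the setting of Theorem~\ref{thm:hautus}. Let $z_j$ be the vertices of $Z$, let $h_i$ be those of $H$, and let $q$ be their total number. Let $M(\lambda)$ be the $(n+1)\times q$ matrix with columns
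\begin{equation}\label{eq:M}
\begin{pmatrix}[\,A-\lambda I\ \ B\,]z_j\\1\end{pmatrix}
\quad\text{and}\quad
-\begin{pmatrix}(1-\lambda)h_i\\1\end{pmatrix}.
\end{equation}

\begin{proposition}\label{prop:check}
\begin{itemize}
\item[(a)] Let $(e,u_e)\in Z$ be any equilibrium with $e\in H$. Then (H2) fails at $\lambda\in(0,1)$ if and only if some $p\ne0$ satisfies
\[
p\in\mathcal N_H(e),\qquad -\big((A-\lambda I)^\top p,\ B^\top p\big)\in\mathcal N_Z(e,u_e).
\]
\item[(b)] It suffices to check (H2) at no more than $2n\binom{q}{n+1}+1$ values of $\lambda$. These are the roots in $(0,1)$ of those maximal minors of $M$ that are not identically zero, and one point in each interval into which the roots divide $(0,1)$.
\end{itemize}
\end{proposition}
By (a), only the constraints that are active at one equilibrium matter. For fixed $\lambda$ the check is a matter of linear inequalities, and (H1) can fail only at eigenvalues of $A$. Hence convergence is decidable for stabilizable nominal systems with rational polytopic data and an interior equilibrium. We do not claim a finite test when disturbances or undamped uncontrollable modes are present.

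\section{Examples}\label{sec:ex}
All examples are nominal and are solved exactly. The first applies the test, and the others show that the results are sharp.

\subsection{A double integrator at a wall}
Let $x_1^+=x_1+x_2+\beta u$ and $x_2^+=x_2+u$, with $Z=[-1,1]^3$. The values $\beta=0,\frac12,1$ correspond to the explicit Euler, zero-order hold and semi-implicit Euler discretizations. The system is controllable, and its admissible equilibria are $e=(s,0)$, $u_e=0$, with $|s|\le1$.

In Proposition~\ref{prop:check}(a), the last two components give $p_2=-\beta p_1$ and $\beta(1-\lambda)=1$. The first component then requires $s=\pm1$ and $sp_1<0$. For $\beta\le1$ there is no such $\lambda\in(0,1)$, so the iteration converges exponentially from every equilibrium, and hence from \emph{every} seed. For $\beta>1$, it fails from a polytopic seed exactly when that seed lies in $\{x_1-\beta x_2\ge1\}$ or in $\{x_1-\beta x_2\le-1\}$.

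In particular, the iteration from $\{(1,0)\}$ converges to $K$ if and only if $\beta\le1$. This seed is not covered by~\cite{WS}, and neither it nor any of its iterates satisfies \eqref{eq:LO}.

\subsection{The rate $1/k$ is attained}\label{ex:slow}
Let $x_1^+=x_1+x_2+u$ and $x_2^+=x_2$, with $Z=[-1,1]^3$. Assumption~\ref{ass} holds. The input $u=-x_2$ shows that $K=[-1,1]^2$ and that $H=\{0\}\times[-1,1]$ is a seed. Summing the dynamics, and using constant inputs for the converse, gives
\[
H_k=\{x\in K\mid |x_1+kx_2|\le k\}.
\]
Thus $H_k\to K$, while the point $(1,1)$ shows that $d(H_k,K)\ge(1+k^2)^{-1/2}$.

\subsection{A curved constraint}
Let $x^+=u$, $Z=\{x^2+(u+1)^2\le1\}$ and $H=\{0\}$. The equilibrium $(-\frac12,-\frac12)$ lies in $\Int Z$, but $H_k=H\neq K$ for all $k$. Yet $D_\lambda$ is the interval with endpoints $-1\pm\sqrt{1+\lambda^2}$, so (H1)--(H3) hold. Also, \eqref{eq:static} holds with $Y=\{-\delta\}$ for small $\delta>0$. Hence Theorem~\ref{thm:hautus} does not extend to all convex $Z$, and the hypothesis on $H$ in Theorem~\ref{thm:static} cannot be omitted.

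\subsection{Constraints without a margin}
Let $x_1^+=x_1-u$ and $x_2^+=x_2/4$, with $|x_1|\le2$ and $u^2\le x_2\le1$. Then $K=[-2,2]\times[0,1]$. For $H=\{0\}\times[0,1]$ we get $H_k=\{x\in K\mid|x_1|\le(2-2^{1-k})\sqrt{x_2}\}$. The only frozen directions are $(0,\pm1)$. So condition (ii) of Theorem~\ref{thm:main} holds and (i) fails.

Next, take the state $(\zeta,y)\in\mathbb C\times\R$ and the system with polytopic constraints
\[
\zeta^+=e^{\mathrm i\varphi}(\zeta-u),\quad y^+=y-u,\qquad
0\le u\le1,\quad \max(|\mathrm{Re}\,\zeta|,|\mathrm{Im}\,\zeta|)\le y\le1 .
\]
For $H=\{0\}$, the set $H_k$ is the convex hull of $0$ and the points $(e^{-\mathrm it\varphi},1)$, $0\le t<k$. The set $\Gamma=\{|\zeta|\le y\le1\}$ is invariant under $u=0$, so $H_k\subseteq\Gamma\subseteq K$. If $\varphi/\pi$ is rational, the $H_k$ stop at a polytope and do not converge to $K$.

If $\varphi/\pi$ is irrational, then $H_k\to\Gamma$, and we claim that $K=\Gamma$. Along an infinite admissible trajectory we have $\sum_t u_t\le1$, so $e^{-\mathrm it\varphi}\zeta_t$ and $y_t$ have limits $\zeta_\infty$ and $y_\infty$. Density of the rotation gives $|\zeta_\infty|=\limsup_t\mathrm{Re}\,\zeta_t\le y_\infty$. Since $|\zeta_t|-y_t$ is nondecreasing, the claim follows.

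Thus $H_k\to K$ exactly when $\varphi/\pi$ is irrational, which is not a semialgebraic condition on $(A,B)$. No rate survives either. Given any positive sequence $\delta_k\to0$, each set $\bigcup_{k\ge j}\{\varphi\mid d(H_k,\Gamma)>\delta_k\}$ is open and contains $\pi\mathbb Q$. By Baire's theorem, some irrational $\varphi/\pi$ has $d(H_k,K)>\delta_k$ for infinitely many $k$.

\section{Conclusion}
When the constraints can be met with a margin, we have characterized the seeds from which backward iteration recovers the maximal controlled invariant set, and we have found the worst-case rate. For stabilizable nominal systems with polytopic data, the characterization is a finite test. We leave open whether convergence remains decidable with disturbances or with undamped uncontrollable modes.

\section{Auxiliary Results}
\subsection{Controlled invariance}
The first lemma is a form of the convexity argument of~\cite{LO}.
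\begin{lemma}\label{lem:gain}
Let $S$ and $T$ be seeds with $(1-\eta)S+\eta T\subseteq\Pre^N(S)$, where $\eta\in(0,1)$. Then, for all $l\ge0$,
\[
(1-\eta)^lS+\big(1-(1-\eta)^l\big)T\subseteq\Pre^{lN}(S).
\]
\end{lemma}

\begin{lemma}\label{lem:F}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(a)] There is a matrix $F$ such that the restriction of $A_F=A+BF$ to $V_s$ has spectral radius less than one.
\item[(b)] There are seeds $C_s$, $s\in[0,1]$, with $C_0=C$ and $C_s\subseteq\Int C_{s'}$ for $s<s'$. If $(A,B)$ is stabilizable, then also $C_1\subseteq\Pre(C_\gamma)$ for some $\gamma\in(0,1)$.
\item[(c)] Every seed $H$ satisfies $\Pi H_k=\Pi H$ for all $k$.
\end{itemize}
\end{lemma}

\subsection{Positive kernel vectors}
\begin{lemma}\label{lem:span}
In the setting of Section~\ref{sec:check}, $0\in\Int D_\lambda$ if and only if the columns of $M(\lambda)$ generate $\R^{n+1}$ as a cone. In that case $M(\lambda)$ has full row rank and a strictly positive kernel vector.
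\end{lemma}
The next lemma is a variant, for the interval $(0,1]$, of the local--global principles in~\cite{EMT,Do}. We prove it from the theorem of Bernstein and P\'olya \cite[Theorem~56]{HLP}: a polynomial that is positive on $[0,1]$ is, for every sufficiently large $L$, a nonnegative combination of the polynomials $s^l(1-s)^{L-l}$, $0\le l\le L$.

\begin{lemma}\label{lem:series}
Let $M$ be a real polynomial matrix in $\lambda$ with $q$ columns. Suppose that for every $\lambda_0\in(0,1]$ there is a polynomial vector $v$ with $Mv\equiv0$ and $v(\lambda_0)>0$. Then there is a power series $\omega(\lambda)=\sum_{t\ge0}\omega_t\lambda^t$, with radius of convergence greater than one, such that $M\omega\equiv0$, $\omega(1)>0$ and $\omega_t\ge0$ for all $t$.
\end{lemma}

\section{Proofs}
\proofof{Lemma~\ref{lem:gain}}
The case $l=0$ is trivial. Suppose that the claim holds for $l$, and put $\delta=(1-\eta)^l$. By \eqref{eq:concave} and $T\subseteq\Pre^N(T)$,
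\[
\Pre^{(l+1)N}(S)\supseteq\Pre^N\big(\delta S+(1-\delta)T\big)\supseteq\delta\big((1-\eta)S+\eta T\big)+(1-\delta)T .
\]
This is the claim for $l+1$.\done

\proofof{Lemma~\ref{lem:F}}
(a) The pair $(A|_{V_s},B)$ is stabilizable by the definition of $V_s$. Extend a stabilizing gain linearly to $\R^n$.

(b) The map $A_F$ induces $A_0$ on $\R^n/V_s$. The spectra of $A_F|_{V_s}$ and $A_0$ are disjoint, so $A_F$ is similar to their direct sum. Hence some norm has a closed ball $E$ about $0$ with $A_FE\subseteq E$, and with $A_FE\subseteq\gamma E$, $\gamma\in(0,1)$, in the stabilizable case. Scale $E$ so that $(v,Fv)\in\Ball_r$ for all $v\in E$, and put $C_s=C+sE$.

At a state $c+sv$ with $c\in C$ and $v\in E$, apply the input $u_c+sFv$, where $(c,u_c)\in Z_0$ and $Ac+Bu_c+W\subseteq C$. The resulting pair lies in $Z_0+\Ball_r\subseteq Z$, and all successors lie in $C+sA_FE$. This proves (b).

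(c) Since $0\in W$, we have $A_0\Pi H\subseteq\Pi H$ and $A_0^k\Pi H_k\subseteq\Pi H$. An isometry of a compact metric space into itself is onto, so $A_0\Pi H=\Pi H$. As $A_0$ is injective, $\Pi H_k\subseteq\Pi H$. The reverse inclusion follows from $H\subseteq H_k$.\done

\proofof{Theorem~\ref{thm:main}}
The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate.

\medskip\noindent\emph{Step 1: (ii) implies (iii).}
By Lemma~\ref{lem:F}(c), every unit vector in $V_s^\perp$ is frozen. So $\sigma_H=\sigma_K$ on $V_s^\perp$, which means that $\Pi H=\Pi K$.

Let $T=C_{1/2}$, so that $C\subseteq\Int T$ and $T\subseteq\Int K$. Let $P$ be the compact set of unit vectors $p$ with $\sigma_T(p)\ge\sigma_H(p)$. On $P$ we have $\sigma_K>\sigma_H$, so no element of $P$ is frozen. The open sets $\{p\mid\sigma_{H_k}(p)>\sigma_H(p)\}$ therefore cover $P$. They increase with $k$, so one of them, of index $N\ge1$, contains $P$. For sufficiently small $\eta\in(0,1)$ we then have
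\[
\eta(\sigma_T-\sigma_H)\le\sigma_{H_N}-\sigma_H
\]
on $P$. The inequality also holds on the rest of the sphere, where its left side is negative. Thus $(1-\eta)H+\eta T\subseteq H_N$. By Lemma~\ref{lem:gain}, the sets $H_{lN}$ contain compact convex sets that converge to $T$. Since $\sigma_C<\sigma_T$ on the sphere, $C\subseteq\Int H_{lN}$ for large $l$.

\medskip\noindent\emph{Step 2: (iii) implies (iv).}
Decrease $r$ so that $C+\Ball_r\subseteq H_j$. Given $x\in K$, choose $h\in H$ with $\Pi h=\Pi x$. Run three copies of the system from $x$, $h$ and $0$ under the same disturbance sequence, with feedback laws that keep them in $K$, $H$ and $C$. Denote their states by $x_t,x'_t,x''_t$ and their state--input pairs by $z_t\in Z$, $z'_t\in Z$, $z''_t\in Z_0$.

The differences $x_t-x'_t$ lie in $V_s$ and have norm at most $\diam K$. Fix $k\geq1$ and define
\[
v_0=0,\qquad v_{t+1}=A_Fv_t+\tfrac1k(x_{t+1}-x'_{t+1}).
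\]
By Lemma~\ref{lem:F}(a), $\|(v_t,Fv_t)\|\le\kappa/k$ for a constant $\kappa>0$ that is independent of $x$, $k$, $t$ and the disturbances. Let $k>\kappa/r$ and $\theta=\kappa/(rk)$. For $0\le t\le k$, put
\[
(\hat x_t,\hat u_t)=(1-\theta)\Big[\big(1-\tfrac tk\big)z_t+\tfrac tk z'_t\Big]+\theta z''_t+(1-\theta)(v_t,Fv_t).
\]
This pair depends only on disturbances before time $t$. The weights of $z_t,z'_t,z''_t$ sum to one, so for $t<k$,
\[
A\hat x_t+B\hat u_t+w_t=(1-\theta)\Big[\big(1-\tfrac tk\big)x_{t+1}+\tfrac tk x'_{t+1}+A_Fv_t\Big]+\theta x''_{t+1}=\hat x_{t+1}.
\]
Since $\|(v_t,Fv_t)\|\le\theta r$, we have
\[
(\hat x_t,\hat u_t)\in(1-\theta)Z+\theta(Z_0+\Ball_r)\subseteq Z,\qquad
\hat x_k\in(1-\theta)H+\theta(C+\Ball_r)\subseteq H_j .
\]
Hence $\hat x_0=(1-\theta)x$ belongs to $H_{j+k}$. We conclude that $(1-\frac{\kappa}{rk})K\subseteq H_{j+k}\subseteq K$, which gives (iv).

\medskip\noindent\emph{Step 3: The stabilizable case.}
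By Lemma~\ref{lem:F}(b), $C_\gamma\subseteq\Int\Pre(C_\gamma)$. So $\rho C_\gamma+(1-\rho)K\subseteq\Pre(C_\gamma)$ for some $\rho\in(0,1)$, chosen without reference to $H$. If (i) holds, then $C_\gamma\subseteq H_j$ for some $j$, because $C_\gamma\subseteq\Int K$. Lemma~\ref{lem:gain} gives $\rho^kC_\gamma+(1-\rho^k)K\subseteq H_{j+k}$, so $d(H_{j+k},K)\le\rho^k\diam K$. The converse is immediate.\done

\proofof{Proposition~\ref{prop:LO}}
By \eqref{eq:LO}, the projection of $Z$ onto the states has nonempty interior. The affine hull of $Z$ therefore consists of all pairs $(x,F_0x+Jv+u_0)$, for some $F_0$, $u_0$ and an injective $J$. Take $v$ as the input and add $Bu_0$ to $W$. In the new variables, $Z$ has an interior point $z^\circ=(x^\circ,u^\circ)$.

Let $Y=\frac1k\sum_{t<k}H_t$. By \eqref{eq:concave}, $\sigma_{\Pre(Y)}-\sigma_Y\ge(\sigma_{H_k}-\sigma_H)/k>0$ on the sphere. So $Y+\Ball_{2\delta}\subseteq\Pre(Y)$ for some $\delta>0$. Put $C=Y+\Ball_\delta$. For small $\tau>0$,
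\[
C\subseteq(1-\tau)\Pre(Y)+\tau x^\circ,\qquad (1-\tau)Y+\tau(Ax^\circ+Bu^\circ+W)\subseteq C .
\]
Hence $C$ is a seed for $Z_0=(1-\tau)Z+\tau z^\circ\subseteq\Int Z$, and Assumption~\ref{ass} holds.

Finally, let $p\neq0$ be complex with $p^*A=\lambda p^*$ and $p^*B=0$. Then
\[
|\lambda|\diam\big(p^*\Pre(Y)\big)\le\diam(p^*Y)<\diam\big(p^*\Pre(Y)\big).
\]
Thus $|\lambda|<1$, and $(A,B)$ is stabilizable.\done

\proofof{Theorem~\ref{thm:static}}

\noindent\textbf{Necessary condition.}
By Theorem~\ref{thm:main}, $C\subseteq\Int H_j$ for some $j\ge1$. Put $Y=(1-\lambda)\sum_{t<j}\lambda^tH_t+\lambda^jC$. By \eqref{eq:concave}, $\Pre(Y)$ contains $(1-\lambda)\sum_{t<j}\lambda^tH_{t+1}+\lambda^jC$. The sums telescope, and on the sphere we obtain
\[
\lambda\sigma_{\Pre(Y)}+(1-\lambda)\sigma_H-\sigma_Y\ge(1-\lambda)\lambda^j(\sigma_{H_j}-\sigma_C)>0 .
\]

\noindent\textbf{Sufficient condition.}
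Call a pair $(S,Y)$ of nonempty compact convex sets \emph{good at} $\lambda\in[0,1]$ if $S\subseteq\Pre(Y)$ and $\sigma_Y<\lambda\sigma_S+(1-\lambda)\sigma_H$ on the sphere. A good pair exists at every $\lambda$. On $(0,1)$ it is given by \eqref{eq:static}. At $0$ take $(\{x\},Ax+Bu+W)$ from the hypothesis, and at $1$ take $(C_1,C_\gamma)$.

A pair that is good at $\lambda$ is good on a neighborhood of $\lambda$, and for $\lambda<1$ we choose this neighborhood to exclude $1$. By \eqref{eq:concave}, a convex combination of pairs that are good at $\lambda$ is good at $\lambda$. A finite subcover and a partition of unity thus give a continuous family $(S(\lambda),Y(\lambda))$, good at $\lambda$ for each $\lambda\in[0,1]$, with $S(1)=C_1$.

By compactness and uniform continuity, there is an integer $L$ such that the points $\lambda_l=l/L$ satisfy
\[
Y(\lambda_l)\subseteq\lambda_lS(\lambda_{l-1})+(1-\lambda_l)H,\qquad 1\le l\le L .
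\]
Now $Y(0)\subseteq H$ gives $S(0)\subseteq H_1$. If $S(\lambda_{l-1})\subseteq H_l$, then $Y(\lambda_l)\subseteq H_l$ by convexity, and so $S(\lambda_l)\subseteq H_{l+1}$. Hence $C_1\subseteq H_{L+1}$. Since $\Pi=0$, condition (iii) of Theorem~\ref{thm:main} holds.\done

\proofof{Lemma~\ref{lem:span}}
The columns \eqref{eq:M} fail to generate $\R^{n+1}$ exactly when some $(p,c)\ne0$ satisfies
\[
p^\top[\,A-\lambda I\ \ B\,]z_j\ \ge\ -c\ \ge\ (1-\lambda)p^\top h_i\qquad\text{for all }i,j .
\]
Here $p=0$ would force $c=0$. So the failure is equivalent to the existence of $p\ne0$ with $p^\top y\ge0$ on $D_\lambda$, that is, to $0\notin\Int D_\lambda$. If the columns do generate $\R^{n+1}$, the rank is full and minus their sum is a nonnegative combination of them. This gives a strictly positive kernel vector.\done

\proofof{Lemma~\ref{lem:series}}

\noindent\emph{Step 1: The endpoint $0$.}
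For $\lambda\in(0,1]$, the polyhedron $\{v\in\R^q\mid M(\lambda)v=0,\ v\ge\mathbf 1\}$ is nonempty and contains no line, so it has a vertex. That vertex solves a nonsingular $q\times q$ subsystem of the equations $M(\lambda)v=0$ and $v_i=1$. There are finitely many subsystems, so one of them occurs along a sequence decreasing to $0$.

By Cramer's rule, the solution of this subsystem is a rational vector $v^0(\lambda)$. The product $Mv^0$ vanishes along the sequence, hence identically. Each entry of $v^0$ is positive along the sequence and has finitely many zeros and poles, so it is positive on some interval $(0,\delta)$. After multiplication by the square of a common denominator, we can write $v^0=\Delta\tilde v^0$. Here $\Delta=\operatorname{diag}(\lambda^{\nu_1},\dots,\lambda^{\nu_q})$ with integers $\nu_i\geq0$, and $\tilde v^0$ is a polynomial vector with $\tilde v^0(0)>0$.

\medskip\noindent\emph{Step 2: Gluing.}
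For every $\lambda_0\in[0,1]$, the matrix $M\Delta$ has a polynomial kernel vector that is positive at $\lambda_0$. For $\lambda_0=0$ take $\tilde v^0$. Otherwise take $\lambda^{\max_i\nu_i}\Delta^{-1}v$, with $v$ from the hypothesis.

Choose finitely many such vectors $\tilde v^l$ whose open sets of positivity cover $[0,1]$, and a continuous partition of unity $\phi_l$ subordinate to this cover. Then $\sum_l\phi_l\tilde v^l>0$ on $[0,1]$. By the Weierstrass theorem, this remains true when the $\phi_l$ are replaced by suitable polynomials. We obtain a polynomial vector $\tilde v$ with $M\Delta\tilde v\equiv0$ that is positive on $[0,1]$, and hence on $[0,R]$ for some $R>1$.

\medskip\noindent\emph{Step 3: Nonnegative coefficients.}
By the Bernstein--P\'olya theorem, $\tilde v(Rs)=\sum_{l=0}^Lc_ls^l(1-s)^{L-l}$ for some $L$ and some vectors $c_l\ge0$. Therefore
\[
\omega(\lambda)=\frac{\Delta(\lambda)\tilde v(\lambda)}{(1-\lambda/R)^L}=\Delta(\lambda)\sum_{l=0}^Lc_l\Big(\frac{\lambda/R}{1-\lambda/R}\Big)^l
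\]
has all the required properties.\done

\proofof{Theorem~\ref{thm:hautus}}
The origin is an equilibrium in $\Int Z$, so we may take $C=\{0\}$. By Lemma~\ref{lem:F}(b), $0\in\Int K$.

\medskip\noindent\textbf{Necessary condition.}
Theorem~\ref{thm:main} gives (H3) and $0\in\Int H_j$ for some $j$. If (H1) fails at $\lambda\ne0$, some complex $p\ne0$ satisfies $p^*A=\lambda p^*$ and $p^*B=0$, and $p^*x$ takes a constant value $c$ on $H$. Then $p^*x=\lambda^{-j}c$ on $H_j$. This is impossible, since $H_j$ has nonempty interior.

If (H2) fails at $\lambda$, some $p\ne0$ satisfies $p^\top y\ge0$ on $D_\lambda$. The function $\ell(x)=p^\top x-\sigma_H(p)$ then obeys $\ell(Ax+Bu)\ge\lambda\ell(x)$ on $Z$. Since $\ell\le0$ on $H$, we get $\ell\le0$ on $H_j$, and so $\ell(0)<0$. But the pair $(0,0)$ gives $(1-\lambda)\ell(0)\ge0$, a contradiction.

\medskip\noindent\textbf{Sufficient condition.}

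\noindent\emph{Step 1: Lemma~\ref{lem:series} applies to \eqref{eq:M}.}
Let $\lambda_0\in(0,1)$. By (H2) and Lemma~\ref{lem:span}, $M(\lambda_0)$ has full row rank and a kernel vector $v_0>0$. Then
\[
v=\det(MM^\top)\,v_0-M^\top\operatorname{adj}(MM^\top)\,Mv_0
\]
is a polynomial vector with $Mv\equiv0$ and $v(\lambda_0)>0$.

Now let $\lambda_0=1$. By (H3), $0\in\ri(\Pi K)=\ri(\Pi H)=\Pi(\ri H)$. So some $h\in V_s$ can be written as $h=\sum_ib_ih_i$ with $b>0$ and $\sum_ib_i=1$. Put
\[
x(\lambda)=(1-\lambda)(A_F|_{V_s}-\lambda I)^{-1}h,\qquad z(\lambda)=(x(\lambda),Fx(\lambda)).
\]
The rational function $z$ has no pole at $1$, and it satisfies $z(1)=0$ and $[\,A-\lambda I\ \ B\,]z(\lambda)=(1-\lambda)h$. Since $0\in\Int Z$, there is an affine map $z\mapsto a(z)$ with $\sum_ja_j(z)z_j=z$, $\sum_ja_j(z)=1$ and $a(0)>0$. Then $(a(z(\lambda)),b)$ is a rational kernel vector of $M$ that is positive at $1$. Multiplying it by $\det(A_F|_{V_s}-\lambda I)^2$ makes it polynomial and keeps it positive at $1$.

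\medskip\noindent\emph{Step 2: A trajectory that ends in $H$.}
From now on, $a_j(\lambda)=\sum_ta_{j,t}\lambda^t$ and $b_i(\lambda)=\sum_tb_{i,t}\lambda^t$ denote the entries of the series $\omega$ from Lemma~\ref{lem:series}, scaled so that $\sum_ja_j(1)=1$. Put $\alpha_{j,t}=\sum_{s\le t}a_{j,s}$ and $\alpha_{j,-1}=0$. Let $\xi_j$ be the state component of $z_j$. Dividing $M\omega=0$ by $1-\lambda$ and comparing coefficients gives, for $t\ge0$,
\begin{equation}\label{eq:coef}
\sum_j\alpha_{j,t}[\,A\ \ B\,]z_j=\sum_j\alpha_{j,t-1}\xi_j+\sum_ib_{i,t}h_i,
\qquad \sum_j\alpha_{j,t}=\sum_i\sum_{s\le t}b_{i,s}.
\end{equation}
For each $i$, choose an infinite admissible trajectory in $H$ starting at $h_i$. Denote its states by $h_i(l)$ and its pairs by $g_i(l)\in Z$, for $l\ge0$. For $t\ge0$, define
\[
(\bar x_{-t-1},\bar u_{-t-1})=\sum_j\alpha_{j,t}z_j+\sum_i\sum_{s>t}b_{i,s}\,g_i(s-t-1),
\qquad \bar x_0=\sum_i\sum_{s\ge0}b_{i,s}\,h_i(s).
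\]
In both formulas the weights are nonnegative, and they sum to one by the second identity in \eqref{eq:coef}. So the pairs lie in $Z$ and $\bar x_0\in H$. By the first identity,
\[
A\bar x_{-t-1}+B\bar u_{-t-1}=\sum_j\alpha_{j,t-1}\xi_j+\sum_i\sum_{s\ge t}b_{i,s}\,h_i(s-t)=\bar x_{-t}.
\]
Hence $\bar x_{-t}\in H_t$ for all $t\ge0$.

As $t\to\infty$, the pairs converge to $\sum_ja_j(1)z_j$. This point is an equilibrium, by passing to the limit in the dynamics. It lies in $\Int Z$ because all $a_j(1)$ are positive. Conditions (H1)--(H3) are unchanged by translation to another equilibrium, so we move the origin to this point. We may again take $C=\{0\}$, and we still have $0\in\Int K$.

\medskip\noindent\emph{Step 3: The origin is interior to an iterate.}
Let $H_\infty=\bigcup_kH_k$, which is convex, and suppose that $0\notin\Int H_\infty$. Then some $p_0\ne0$ satisfies $p_0^\top x\le0$ on $H_\infty$.

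Let $V_0=\mathcal R+\ker A^n$. If the constraints are ignored, every $v\in V_0$ can be steered to $0$ in $n$ steps. Add $\pm\tau$ times this motion to the $n$ steps of the trajectory of Step~2 that start at time $-t$. Since $0\in\Int Z$, the result is admissible for a fixed small $\tau>0$ and all large $t$. Thus $\bar x_{-t}\pm\tau v\in H_t$, and letting $t\to\infty$ gives $p_0^\top v=0$. Consequently the closed convex cone
\[
Q=\{p\in V_0^\perp\mid\sigma_H(p)\le0\}
\]
is not $\{0\}$.

The subspace $V_0$ is $A$-invariant and contains $\im B$, and $H$ is controlled invariant. Hence $A^\top Q\subseteq Q$. Moreover, $A^\top$ is injective on $V_0^\perp$, because $V_0^\perp\subseteq\im(A^\top)^n$. The subspace $Q\cap(-Q)$ is $A^\top$-invariant and orthogonal to $\im B$ and to $H$. If it were nonzero, its complexification would contain an eigenvector of $A^\top$ with nonzero eigenvalue, contradicting (H1). So $Q$ is pointed.

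A linear map that preserves a nonzero closed pointed convex cone has an eigenvector in that cone with nonnegative eigenvalue \cite[Chapter~1]{BP}. Let $p\in Q$ be such an eigenvector of $A^\top$, with eigenvalue $\lambda$. Injectivity gives $\lambda>0$. Since $p\perp\mathcal R$ and $V_b=\R^n$, we have $\lambda\le1$. There are two cases.
\begin{itemize}
\item If $\lambda<1$, then $p^\top\big((A-\lambda I)x+Bu-(1-\lambda)h\big)=-(1-\lambda)p^\top h\ge0$ for all $(x,u)\in Z$ and $h\in H$. This contradicts (H2).
\item If $\lambda=1$, then $p^\top x=p^\top A^tx\to0$ for $x\in V_s$, so $p\in V_s^\perp$. By (H3), $\sigma_K(p)=\sigma_H(p)\le0$. This contradicts $0\in\Int K$.
\end{itemize}
Therefore $0\in\Int H_\infty$. The vertices of a small simplex around $0$ lie in a common $H_j$, so $0\in\Int H_j$. Together with (H3), this is condition (iii) of Theorem~\ref{thm:main}.\done

\proofof{Theorem~\ref{thm:rate}}
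As in \cite[Theorem~2]{WS}, the convex set $\Pre(H)$ contains $x_0,\dots,x_{N-1}$, so $H$ is a seed. For $0\le i<N$, \eqref{eq:concave} and \eqref{eq:eta} give
\[
(1-\eta)x_i+\eta K\subseteq\Pre^{N-i}\big((1-\eta)x_N+\eta K\big)\subseteq H_{N-i}\subseteq H_N .
\]
By convexity, $(1-\eta)H+\eta K\subseteq H_N$. Lemma~\ref{lem:gain} yields $\sigma_K-\sigma_{H_{lN}}\le(1-\eta)^l(\sigma_K-\sigma_H)$. Since the $H_k$ increase, \eqref{eq:rate} follows.

For sharpness, let $N$ be even, $a=(1-\eta)^{-1/N}$ and $g=2/(1+a)<1$. Consider $x^+=-ax+u$ with $|x|\le1$ and $|u|\le a-1$. The input $u=(a-1)x$ shows that $K=[-1,1]$. The inputs $u_i=(-1)^i(a-1)$ generate the trajectory $x_i=(-1)^i(1-ga^{i-N})$, $0\le i\le N$. Its hull is $H=[x_1,x_0]$, and $x_N=1-g\in\Int H$. Since $2-g=ag$, we have $(1-\eta)x_N+\eta K=H$. Finally, for $\alpha,\beta\in[0,1]$,
\[
\Pre([-1+\alpha,\,1-\beta])=[-1+\beta/a,\,1-\alpha/a].
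\]
Hence $d(H_k,K)=a^{-k}d(H,K)=(1-\eta)^{k/N}d(H,K)$.\done

\proofof{Proposition~\ref{prop:mpc}}
The hull of any trajectory that is feasible for the scheme is invariant, so $\cl\mathcal F_L\subseteq K$.

Write $x_N=\sum_{i<N}\alpha_ix_i$ with positive weights of sum one. As in~\cite{WS}, extend the pairs $z_t=(x_t,u_t)$ by $z_{t+N}=\sum_{i<N}\alpha_iz_{t+i}$ for $t\ge0$. By linearity and convexity, this is an infinite admissible trajectory. Since $\alpha_0>0$, each $x_t$ is an affine combination of the next $N$ states. Thus any $N$ consecutive states affinely span $\R^n$.

Let $y_0\in H_k$. Steer it admissibly to a point $y_k=\sum_{i<N}\beta_ix_i$ of $H$, and use the pair $\sum_i\beta_iz_{i+t}$ at time $k+t$. For $\theta\in[0,1]$, the trajectory $y^\theta_t=(1-\theta)y_t+\theta x_t$ is admissible and satisfies $y^\theta_{k+N}=\sum_i\alpha_iy^\theta_{k+i}$.

The states $y^\theta_k,\dots,y^\theta_{k+N-1}$ affinely span $\R^n$ for $\theta=1$. A determinant that witnesses this is a nonzero polynomial in $\theta$, so they span for all but finitely many $\theta$. For those $\theta$, the point $y^\theta_{k+N}$ is interior to their hull, and so $y_0^\theta\in\mathcal F_{N+k}$. Letting $\theta\to0$ gives $y_0\in\cl\mathcal F_{N+k}$. The bound now follows from Theorem~\ref{thm:rate}.\done

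\proofof{Proposition~\ref{prop:check}}
(a) The choice $(x,u,h)=(e,u_e,e)$ gives the point $0$ of $D_\lambda$. So $p^\top y\ge0$ on $D_\lambda$ exactly when this choice minimizes $p^\top((A-\lambda I)x+Bu)-(1-\lambda)p^\top h$ over $Z\times H$. The minimization separates into the two stated conditions.

(b) By Lemma~\ref{lem:span}, (H2) fails at $\lambda$ exactly when the cone generated by the columns of $M(\lambda)$ is not $\R^{n+1}$. This happens if and only if the rank is deficient, or some $n$ independent columns span a hyperplane that has all columns weakly on one side. Both properties are determined by the signs of the maximal minors. There are $\binom q{n+1}$ such minors, and each has degree at most $n$ because the last row of $M$ is constant. Their signs are constant on each of the stated intervals.\done

\end{document}
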